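# FREEZE THE NOISE: A SHORT PROOF OF THE EXACT ARCHITECTURAL COST OF RELIABLE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier with a noisy threshold needs enough transitions to follow its target and enough slope to keep them in place. *No Free Topology* prices these demands exactly for dyadic targets with $K$ boundaries. In its scalar module catalog, the minimum cost at excess risk $0<r<1/8$ is $a\log_2K+b\lceil\log_2(1/(2r))\rceil$, with a matching formula for the margin deficit. We give a short, self-contained proof of both statements. After conditioning on the noise, both demands follow from one observation: a prediction that is constant on an interval centered at a label boundary is wrong on half of it. The proof needs no convexity argument, optimization over deleted regions, or clipped auxiliary score. It also doubles the range to $0<r<1/4$ and gives the exact cost for every symmetric unimodal noise density.

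## 1 INTRODUCTION

Composition lets a small network create many decision boundaries (Montúfar et al., 2014; Telgarsky, 2015; 2016). Counting those boundaries does not show whether they survive a perturbation of the threshold. *No Free Topology* (Anonymous, 2027; henceforth NFT) accounts for both effects. Its main result, Theorem 4 together with Corollary 1, identifies the cheapest chain of bounded-slope modules that classifies a dyadic target to a prescribed reliability.

The original proof uses a separate mechanism for each demand. Convexity of the hinge loss at paired points bounds the slope. A weighted deletion problem on a path graph bounds the number of sign alternations, and hence the number of pieces. A clipping identity then carries both bounds from margin deficit to noisy risk.

Our central observation is that *the noisy problem is the easier place to start*. Once the noise is frozen at a value $z$, the prediction can change only at a zero of $f+z$. Each label boundary is therefore charged for its distance to the nearest zero. With too few pieces, many boundaries have no zero nearby. With too little slope, the noise moves the zeros too far from the boundaries.

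**Contributions.** We derive both resource demands from this one charge (Section 2) and obtain NFT's two cost formulas together, on twice their original range (Section 3). The complete proof is Section A and invokes no result of NFT or any other paper. The same argument handles other noise laws and irregular regions (Section 4). The optimal construction is NFT's. Threshold rounding (Kalai et al., 2008) and the counting of intervals without a sign change (Malach et al., 2021) are existing ideas; Section C details these debts.

## 2 Boundaries, Pieces, and Slope

Fix $n\ge1$ and $K=2^n$. Let $\Delta(x)=1-|1-2x|$ and put $\phi=\Delta^{\circ n}-1/2$ on $[0,1]$. Call $I_j=((j-1)/K,\,j/K)$, $1\le j\le K$, a *block*, and write $c_j$ for its midpoint. Since $\Delta$ maps each half of $[0,1]$ affinely onto $[0,1]$, induction gives

$$\phi(x)=\pm K(x-c_j)\qquad(x\in I_j),\tag{1}$$

with a sign depending only on $j$. The target is $y=\operatorname{sign}\phi$, where $\operatorname{sign}0=1$. Thus the two halves of every block carry opposite labels.

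**Two measures of reliability.** Let $X\sim\mathrm{Unif}[0,1]$ and $Z\sim\mathrm{Unif}[-1,1]$ be independent. A continuous score $f:[0,1]\to\mathbb R$ has *margin deficit* and *readout risk*

$$\mathcal D(f)=\mathbb E\big[(1-y(X)f(X))_+\big],\qquad \mathcal E(f)=\mathbb P\big(\operatorname{sign}(f(X)+Z)\ne y(X)\big).$$

The labels are deterministic, so $\mathcal E$ is also the excess risk. These are NFT's $\mathcal D_1$ and $\mathcal E_1$.

**Proposition 1 (Resource demands of a noisy threshold).** *Let $f$ be continuous.*

- *(i) $\mathcal D(f)\ge2\mathcal E(f)$.*
- *(ii) If $f$ has at most $P$ affine pieces, then $2\mathcal E(f)\ge1-P/K$.*
- *(iii) If $f$ is $G$-Lipschitz with $G\ge2K$, then $2\mathcal E(f)\ge K/G$.*

Part (ii) charges for boundaries that are missed, and part (iii) for boundaries that are displaced. By part (i), both charges also apply to the deficit.

## 3 Exact Cost of Reliable Decisions

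**The catalog.** A score is a finite composition of continuous scalar modules, each defined on an interval containing its inputs. A 2-Lipschitz module with at most two affine pieces costs $a$. A 2-Lipschitz affine module costs $b$, where $a\ge b>0$. There is no charge for translations or sign reversal.

**Theorem 1 (Exact cost under either reliability measure).** *Let $0<\varepsilon<1/2$ and $m=\lceil\log_2(1/\varepsilon)\rceil$. The minimum cost subject to $\mathcal D(f)\le\varepsilon$ and the minimum cost subject to $\mathcal E(f)\le\varepsilon/2$ both equal*

$$an+bm.$$

*Both are attained by $f=2^m\phi$.*

Restricting to $\varepsilon<1/4$ gives NFT's Theorem 4. Setting $\varepsilon=2r$ with $r<1/8$ gives its Corollary 1.

**Why the bounds match.** Each module at most doubles the available pieces and slope. With fewer than $n$ two-piece modules, at least half the boundaries are missed. With fewer than $n+m$ charged modules in total, the boundaries are displaced too far. The construction meets both counts exactly.

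**How far the range extends.** For every $1/4<r<1/2$, the readout formula fails when $a/b$ is large enough (Section B.1). The constant $1/4$ therefore cannot be increased in a statement covering all prices.

## 4 Other Noise Laws and Irregular Regions

The results of this section are not needed for Theorem 1.

**Does exactness require uniform noise?** NFT gives conservative lower bounds for other noise laws in its Section A.2. Freezing the noise gives the exact cost whenever the density is symmetric and unimodal, as it is for Gaussian, Laplace, and logistic noise.

**Corollary 1 (Exact cost under symmetric unimodal noise).** *Let $Z$ instead have an even density that is nonincreasing on $(0,\infty)$, and set*

$$R(m)=\int_0^{1/2}\mathbb P(|Z|>2^mu)\,du.$$

*For $0<r<1/4$, the minimum cost subject to $\mathcal E(f)\le r$ is $an+bm_Z$, where $m_Z$ is the least integer $m\ge0$ with $R(m)\le r$.*

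The noise law affects only the number of gain modules.

**Does the argument require equal blocks?** Let $X$ have any density $p$ on $[0,1]$. Take measurable labels $y:[0,1]\to\{-1,1\}$, measurable weights $w:[0,1]\to[0,1]$, and independent noise $Z\sim\mathrm{Unif}[-\tau,\tau]$, $\tau>0$. Define

$$\mathcal D_\tau(f)=\mathbb E\big[w(X)(1-y(X)f(X)/\tau)_+\big],\qquad \mathcal E_\tau(f)=\mathbb E\big[w(X)\mathbf 1\{\operatorname{sign}(f(X)+Z)\ne y(X)\}\big].$$

For Bayes labels with regression function $\eta$ and $w=|2\eta-1|$, the second quantity is the excess risk.

**Proposition 2 (Demands on irregular regions).** *Let $f$ be continuous.*

- *(i) Let $(c_j-\rho_j,c_j+\rho_j)$, $1\le j\le K$, be any disjoint subintervals of $[0,1]$ whose two halves carry opposite labels almost everywhere. Suppose $(pw)(c_j\pm t)\ge\kappa_jt^{\beta_j}$ for almost every $t\in(0,\rho_j)$, with $\kappa_j>0$ and $\beta_j\ge0$. If $f$ is $G$-Lipschitz, $G>0$, then*

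$$\mathcal D_\tau(f)\ge2\mathcal E_\tau(f)\ge2\sum_{j=1}^K\kappa_j\int_0^{\rho_j}t^{\beta_j}(1-Gt/\tau)_+\,dt.\tag{2}$$

- *(ii) Let $J_0<\dots<J_K$ be disjoint open cells with alternating labels $s_i$ almost everywhere and masses $\int_{J_i}pw$. Let $M_P$ be the least total mass of cells whose removal leaves at most $P$ changes in the label sequence. If $f$ has at most $P$ affine pieces, then $\mathcal E_\tau(f)\ge M_P$.*

Evaluating the integral in Eq. (2) gives the margin-slope bound of NFT's Theorem 2. Part (ii) doubles the term $M_P/2$ in its Proposition 2.

## 5 Conclusion

The two terms of the exact cost pay for the same error: a label boundary with no change of prediction nearby. Conditioning on the threshold reduces the lower bound to a count of zeros and one elementary integral. The margin-deficit theorem then follows from the readout theorem.

## AI Use Statement

An AI system developed the arguments and wrote this paper. The proofs have not been formally verified, and none relies on computation.

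## GUIDE TO THE APPENDIX

| Section | Contents |
|---|---|
| A | Complete proof of the main theorem (Sections 2 and 3) |
| B | Limit of the risk range and proofs of the extensions (Section 4) |
| C–D | Related work and limitations |

## A PROOF OF THE EXACT COST

### A.1 Freezing the noise

*Proof of Proposition 1.* (i) Given $X=x$, the error probability is $\mathbb P(Z<-y(x)f(x))\le\frac12(1-y(x)f(x))_+$. Integrate over $x$.

For the other two parts, condition on $Z=z$ and use the following fact.

> $(\ast)$ If $0\le t\le1/(2K)$ and $f+z$ has no zero in $(c_j-t,c_j+t)$, then the misclassified part of $I_j$ has length at least $t$.

Indeed, the prediction is constant on this interval by continuity, and its two halves have opposite labels.

(ii) Ignore the finitely many $z$ for which $f+z$ vanishes on a whole piece. For every other $z$, it has at most $P$ zeros, so at least $K-P$ blocks contain none. Applying $(\ast)$ to those blocks with $t=1/(2K)$ gives $\mathcal E(f)\ge(K-P)/(2K)$.

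(iii) Every zero of $f+z$ is at distance at least $|f(c_j)+z|/G$ from $c_j$. Since $G\ge2K$, we may apply $(\ast)$ with $t=\min\{1,|f(c_j)+z|\}/G$. The variable $Z$ falls in any interval of length $2s$ with probability at most $s$, so

$$\mathbb E\min\{1,|f(c_j)+Z|\}=\int_0^1\mathbb P\big(|f(c_j)+Z|>s\big)\,ds\ge\int_0^1(1-s)\,ds=\tfrac12.$$

Summing over the $K$ blocks gives $\mathcal E(f)\ge K/(2G)$. □

### A.2 Counting modules

*Proof of Theorem 1.* By Proposition 1(i), $\mathcal D\le\varepsilon$ implies $\mathcal E\le\varepsilon/2$. It suffices to prove the lower bound under the second constraint and attain it under the first. Note that $m\ge2$ and $2^{-m}\le\varepsilon<2^{1-m}$.

*Lower bound.* Suppose $2\mathcal E(f)\le\varepsilon$, where $f$ uses $N$ charged modules, $k$ of them of the two-piece type. Such a module splits each existing affine piece into at most two, and an affine module splits none. Hence $f$ has at most $2^k$ pieces. It is also $2^N$-Lipschitz.

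- If $k<n$, part (ii) with $P=K/2$ gives $2\mathcal E(f)\ge1/2>\varepsilon$.
- If $N<n+m$, part (iii) with $G=2^{m-1}K\ge2K$ gives $2\mathcal E(f)\ge2^{1-m}>\varepsilon$.

Therefore $k\ge n$ and $N\ge n+m$, and the cost is $(a-b)k+bN\ge an+bm$.

*Upper bound.* Compose $n$ copies of $\Delta$, subtract $1/2$, and double $m$ times. This computes $f=2^m\phi$ at cost $an+bm$. By Eq. (1), the graph of $(1-yf)_+$ over each block is a triangle of height $1$ and base $2^{1-m}/K$. The $K$ triangles have total area $\mathcal D(f)=2^{-m}\le\varepsilon$. □

## B PROOFS FOR THE RANGE AND THE EXTENSIONS

### B.1 Failure beyond risk one quarter

For $1/4<r<1/2$, the formula would give $an+b$. For an integer $\ell\ge1$, consider

$$f(x)=2^\ell\big(\Delta^{\circ(n-1)}(2x)-\tfrac12\big),$$

with $\Delta$ defined by the same expression on all of $\mathbb R$. This score costs $a(n-1)+b(\ell+1)$.

On $[0,1/2]$ it equals $2^\ell\phi$, so this half contributes at most $2^{-\ell-2}$ to the risk. On $(1/2,1]$ we have $f\ge1$ if $n=1$. If $n\ge2$, we have $f\le-1$ there, because $\Delta\le0$ outside $(0,1)$. In both cases the prediction on this half is almost surely constant and contributes $1/4$.

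Choose $\ell$ with $1/4+2^{-\ell-2}\le r$. Then $f$ is feasible, and it costs less than $an+b$ whenever $a>b\ell$. □

### B.2 Symmetric unimodal noise

*Proof of Corollary 1.* Bounded convergence gives $R(m)\to0$, so $m_Z$ exists. Let $f$ be feasible, with $k$ and $N$ as in Section A.2. The proof of Proposition 1(ii) uses only that $Z$ has no atoms. Hence $r<1/4$ forces $N\ge k\ge n$.

Among intervals of a given length, the centered one has the largest $Z$-probability: shifting it exchanges one set for another of equal length and no greater density. Applying $(\ast)$ with $t=\min\{1/(2K),\,2^{-N}|f(c_j)+z|\}$ therefore gives

$$\mathcal E(f)\ge\sum_{j=1}^K\int_0^{1/(2K)}\mathbb P\big(|f(c_j)+Z|>2^Ns\big)\,ds\ge K\int_0^{1/(2K)}\mathbb P\big(|Z|>2^Ns\big)\,ds=R(N-n).$$

Thus $N\ge n+m_Z$, and the cost $(a-b)k+bN$ is at least $an+bm_Z$.

Conversely, $|\phi(X)|$ is uniform on $[0,1/2]$ by Eq. (1). Consequently $\mathcal E(2^m\phi)=\mathbb P(Z>2^m|\phi(X)|)=R(m)$, and $m=m_Z$ attains the bound. □

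### B.3 Irregular regions

*Proof of Proposition 2.* (i) Apply the pointwise bound from Section A.1(i) to $f/\tau$ and integrate against $pw$. This gives $\mathcal D_\tau\ge2\mathcal E_\tau$.

Now condition on $Z$ and put $T_j=\min\{\rho_j,|f(c_j)+Z|/G\}$. The prediction is constant on $(c_j-T_j,c_j+T_j)$, so the weighted error there is at least $\int_0^{T_j}\kappa_jt^{\beta_j}\,dt$. For $0<t<\rho_j$, we have $\mathbb P(T_j>t)\ge(1-Gt/\tau)_+$. Taking expectations and summing proves Eq. (2).

(ii) For all but finitely many $z$, the function $f+z$ has at most $P$ zeros. Fix such a $z$ and remove every cell on which $s_i(f+z)\le0$ throughout. Almost every point of a removed cell is misclassified.

Each remaining cell contains a point with $s_i(f+z)>0$. Every change in the remaining label sequence forces a zero between two consecutive chosen points, so there are at most $P$ changes. The removed mass is therefore at least $M_P$. Average over $z$. □

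## C Relation to Prior Work

**The original proof.** NFT's is the only earlier proof of the exact cost known to us. The problem, the construction $2^m\phi$, and the rearrangement $(a-b)k+bN$ all come from that paper. The simplification lies in the lower bound.

| Step | NFT | Section A |
|---|---|---|
| Slope demand | Paired hinge terms and convexity (Theorem 2) | $(\ast)$ on a small interval |
| Piece demand | Deleted cells, vertex degrees in a path graph, and separate masses for the end cells (Theorems 3 and 4) | $(\ast)$ on a whole block |
| From signs to pieces | Alternation count allowing flat zero intervals (Theorem 6, Lemma 6) | A random level meets each piece at most once |
| Second reliability measure | Clip, check that signs and slope survive, and rerun both bounds (Proposition 1, Corollary 1) | One pointwise inequality |

Proposition 1(iii) is an inequality that NFT also obtains; only its derivation differs. Proposition 1(ii) is stronger than NFT's estimate, which reads $2\mathcal E\ge(1-P/K)/2$. That estimate charges a missed cell only the error of a fair guess, since the score could be zero there. At a frozen random threshold, a missed cell is wrong almost everywhere. This factor of two accounts for the doubled range and for Proposition 2(ii), whose proof applies NFT's deletion argument after conditioning.

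**Oscillation counting.** The tent construction and the multiplication of piece counts under composition appear in Telgarsky (2015; 2016). The closest precedent for Proposition 1(ii) is Malach et al. (2021). They bound the loss of a thresholded network on a square wave by counting label-balanced intervals on which its sign is constant. We apply that count at each noise value. Chatziafratis et al. (2020) combine oscillation counts with the Lipschitz constant of the target to obtain $L^1$ lower bounds.

**Threshold rounding.** Proposition 1(i) is the standard random-threshold rounding inequality associated with Kalai et al. (2008). Gopalan et al. (2026, Remark 2.13) state it for the hinge loss, and it also follows from NFT's readout identity. Our contribution is to condition on the threshold before estimating either resource, so that one observation yields both counts.

## D Discussion and Limitations

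Theorem 1 keeps NFT's modeling assumptions: scalar compositions, a slope cap on each module, and independent noise added after the last gain. We do not determine the minimum cost for $r\ge1/4$ or $\varepsilon\ge1/2$. The example in Section B.1 concerns readout risk only, since its hinge deficit can be large. For irregular regions, Proposition 2 gives necessary conditions and does not identify an optimal architecture. NFT's collar-conservation results, stability estimates, and experiments are separate from the cost theorem and are not revisited here.
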